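# The Highest Vacuum in Random Landscape Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random functions are used to model the landscape on the grounds that the potential is a sum of many terms. We study the sum itself: $P$ cosines of $N$ fields, with no constant term, on an unbounded field space. For spanning, incommensurate charge vectors we prove that the supremum $\Lambda_{\max}$ of the vacuum energies equals the least amplitude-weighted error in fitting an ellipsoid to the charges, to within twice the sum of the $N$ largest amplitudes. For Gaussian charges, independent identically distributed amplitudes with all moments finite, and $P/N^2\to\alpha$, we show that $\Lambda_{\max}/\sqrt{NP}$ converges to an explicit function $\mathcal H(\alpha)$, which is positive exactly when $\alpha>1/4$. Above this threshold the vacuum energies are dense around zero. Below it, the recent ellipsoid fitting theorem excludes positive minima altogether. We also find the sharp trade-off between the energy of a vacuum and its lightest mass. For Gaussian coefficients, we prove that the ensemble fraction of positive minima is $e^{-\Theta(N^2)}$ above the threshold, with an exponent that diverges as $\alpha\downarrow1/4$ and tends to the isotropic Gaussian value as $\alpha\to\infty$.

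## 1 Introduction

An anthropic explanation of dark energy needs a landscape whose vacuum energies are finely spaced around zero [1]. The de Sitter swampland conjectures assert instead that consistent potentials have no positive minima [2]. Random potentials allow one to ask which of these behaviours is generic.

Low, Hotchkiss and Easther [3] took up this question for isotropic, zero-mean Gaussian random functions of $N$ fields. With a Gaussian power spectrum, they found that the fraction of minima with positive energy falls super-exponentially, to about $10^{-1197}$ at $N=100$. It is never zero, so a large enough field space always contains such minima. They motivated the model by picturing the potential as a sum of many independent terms, while cautioning that their results probe extreme tails. This leaves open whether the sum itself has positive vacua, how high they reach, and how many terms are needed before the Gaussian count can be trusted.

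Sums of this kind are familiar from axion physics, where each of $P$ instantons contributes a cosine. Masoumi and Vilenkin [4] observed numerically that positive minima become scarce faster than exponentially as $N$ grows at fixed $P$. For many terms it is usual to pass to an isotropic Gaussian function, a step that has been proposed for $P>2N$ [5] or $P\gg N$ [6]. We will see that for positive vacua the relevant scale is $P\sim N^2$.

We first express the highest vacuum energy of an individual landscape as a convex optimisation problem (Theorem 1). We solve that problem for Gaussian charges with $P/N^2\to\alpha$ (Theorem 2), and determine to leading order which pairs of vacuum energy and mass gap occur (Theorem 3). These results concern a single potential whose amplitudes and phases are not tuned. We then return to the Gaussian ensemble of [3] and bound the effect of keeping only $P$ modes (Theorem 4).

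The closest mathematical work concerns ellipsoid fitting. Saunderson, Parrilo and Willsky [7] conjectured that $P$ Gaussian points in $\mathbb R^N$ lie on a centred ellipsoid up to $P\approx N^2/4$. Bandeira and Maillard [8] proved an approximate version, and the conjecture was settled in [9, 10, 11]. Koehler and Sohn [11] also found the least squared error above the threshold. The absence of positive minima for $\alpha<1/4$ (Corollary 1) is a short consequence of this work.

Above the threshold, the absence of an ellipsoid shows only that *some* choice of amplitudes and phases produces a positive minimum. For a given landscape we need the weighted absolute error, which we compute here, and a way of turning it into stationary points. Our computation borrows the soft-minimum comparison of [8, 12], and the idea of conditioning on the large eigenvalues from [9]. Convex duality has been applied to de Sitter no-go theorems in other settings [13, 14].

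Throughout, $V$ is the potential, $\zeta$ its Hessian, and $\Lambda$ its value at a local minimum. A *vacuum* is a stationary point with $\zeta\succ0$. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$ and may change from line to line.

## 2 Random Potentials with $P$ Terms

We consider
$$
V(\phi)=\sum_{a=1}^P A_a\cos\theta_a,\qquad \theta_a=q_a\cdot\phi+\delta_a,\qquad \phi\in\mathbb R^N, \tag{2.1}
$$
with amplitudes $A_a>0$, charges $q_a\in\mathbb R^N$ and phases $\delta_a$. As in [3], there is no constant term. We write $\Lambda_{\max}$ for the supremum of $\Lambda$ over all vacua.

In terms of $c_a=A_a\cos\theta_a$ and $s_a=A_a\sin\theta_a$,
$$
V=\sum_a c_a,\qquad \nabla V=-\sum_a s_aq_a,\qquad \zeta=-\sum_a c_a\,q_aq_a^T. \tag{2.2}
$$
The first and last expressions define linear functions $V[c]$ and $\zeta[c]$ on $\mathbb R^P$. The vector $c$ lies in the box $\mathcal B=\prod_a[-A_a,A_a]$.

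We call the charges *incommensurate* if no nontrivial integer combination of them vanishes. In this case the $P$ angles may be treated as free variables.

**Lemma 1.** *Let the charges be incommensurate, and let $\theta^*$ be any list of angles for which (2.2) gives $\nabla V=0$ and $\zeta\succ0$. Then, for every choice of phases, $V$ has vacua whose energy and Hessian are arbitrarily close to those at $\theta^*$.*

*Proof.* At $\theta=\theta^*$, the function $x\mapsto\sum_aA_a\cos(\theta_a+q_a\cdot x)$ has a nondegenerate minimum at $x=0$. By the implicit function theorem, this minimum persists and varies continuously for $\theta$ near $\theta^*$. By Kronecker's theorem, the points $\theta(\phi)$ are dense in the $P$-torus. For $\theta=\theta(\phi)$ the function is $V(\phi+x)$. ∎

By the *random landscape* we mean (2.1) with the following assumptions.

- The charges are independent standard Gaussian vectors. They almost surely span $\mathbb R^N$ and are incommensurate.
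- The amplitudes are independent copies of a fixed positive variable $A$ with all moments finite, and are independent of the charges. Constant, Rayleigh and log-normal amplitudes are all allowed.
- $N\to\infty$ with $P/N^2\to\alpha\in(0,\infty)$.

Our statements about this landscape hold for all phases simultaneously. If the phases are independent and uniform, the ensemble two-point function is $\frac12P\,\mathbb EA^2\,e^{-|\phi-\phi'|^2/2}$. The model is thus a finite-$P$ version of the Gaussian power spectrum considered in [3].

## 3 Vacua and Ellipsoids

If all charges have unit length then $\nabla^2V=-V$, and the maximum principle forbids positive minima. A linear change of fields extends this to charges on any centred ellipsoid. In general we measure the failure of the charges to lie on an ellipsoid by
$$
\mathcal E=\inf_{S\succeq0}\ \sum_aA_a\,\bigl|1-q_a^TSq_a\bigr|. \tag{3.1}
$$
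Let $\Sigma$ be the sum of the $N$ largest amplitudes.

**Theorem 1.** *Every local minimum of (2.1) has $\Lambda\le\mathcal E$. If the charges span $\mathbb R^N$ and are incommensurate, then for every choice of phases*
$$
\mathcal E-2\Sigma\le\Lambda_{\max}\le\mathcal E .
$$

The lower bound requires stationary points. We obtain them by an extreme-point argument of a kind familiar in discrepancy theory [15].

**Lemma 2.** *For every $c\in\mathcal B$ there are angles with $\sum_as_aq_a=0$ whose cosine vector $c'$ satisfies $c'_a\le c_a$ for all $a$, with equality for all but at most $N$ indices. In particular, $\zeta[c']\succeq\zeta[c]$ and $V[c]-2\Sigma\le V[c']\le V[c]$.*

*Proof.* Put $w_a=\sqrt{A_a^2-c_a^2}$, and take an extreme point $s$ of the nonempty polytope
$$
\Bigl\{s:\ |s_a|\le w_a,\ \sum_as_aq_a=0\Bigr\}.
$$
The charges with $|s_a|<w_a$ are linearly independent, since otherwise $s$ could be moved in both directions along a linear relation. There are therefore at most $N$ of them. For these indices set $c_a'=-\sqrt{A_a^2-s_a^2}\le-|c_a|$, and for the others set $c'_a=c_a$. In both cases $c_a'^2+s_a^2=A_a^2$. ∎

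*Proof of Theorem 1.* For every $c$ and $S$,
$$
V[c]+\operatorname{tr}(S\zeta[c])=\sum_ac_a\,(1-q_a^TSq_a). \tag{3.2}
$$
At a local minimum the trace is nonnegative when $S\succeq0$, which gives $\Lambda\le\mathcal E$.

Conversely, $\mathcal B$ is compact and convex, so the minimax theorem gives
$$
\mathcal E=\max_{c\in\mathcal B}\ \inf_{S\succeq0}\bigl\{V[c]+\operatorname{tr}(S\zeta[c])\bigr\}=\max\{V[c]:c\in\mathcal B,\ \zeta[c]\succeq0\}.
$$
Take a maximiser and move it an arbitrarily short way towards the corner $(-A_1,\dots,-A_P)$. Since the charges span, this makes $\zeta[c]\succ0$. Now apply Lemma 2 and then Lemma 1. ∎

Misiakiewicz and Wen [9, Theorems 1.2 and 1.3] proved the following for standard Gaussian vectors with $\limsup P/N^2<1/4$. With high probability there is $S\succ0$ with $\operatorname{tr}S=1$ and $q_a^TSq_a=1$ for every $a$. Substituting this matrix in (3.2) gives $V=-\operatorname{tr}(S\zeta)$, and hence the next statement.

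**Corollary 1.** *For standard Gaussian charges and $\alpha<1/4$, with high probability the inequality $\lambda_{\min}(\zeta)\le-V$ holds at every point, for all amplitudes and phases. In particular, no local minimum has $\Lambda>0$.*

## 4 Random Landscapes: Evaluating $\Lambda_{\max}$

The limiting height involves the semicircle law and the distribution of amplitudes. For $u\ge0$ define
$$
\mu_1(u)=\int_{-2}^2(u-x)_+\frac{\sqrt{4-x^2}}{2\pi}\,dx,\qquad
\mu(u)=\int_{-2}^2(u-x)_+^2\frac{\sqrt{4-x^2}}{2\pi}\,dx .
$$
Let $h$ be a standard normal variable independent of $A$. For $t>0$, clip $th$ to the interval $[-A,A]$ and take two moments:
$$
w_t=\max\bigl(-A,\min(A,th)\bigr),\qquad \beta(t)=\sqrt{\mathbb Ew_t^2},\qquad F(t)=\mathbb E[hw_t].
$$
Then set
$$
\mathcal H(\alpha)=\sup\bigl\{u\,\beta(t):\ u\ge0,\ t>0,\ \mu(u)\,\beta(t)^2\le2\alpha F(t)^2\bigr\}, \tag{4.1}
$$
with $\mathcal H=0$ if no pair $(u,t)$ is admissible.

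The function $\mu$ is continuous and strictly increasing, with $\mu(0)=1/2$ and $\mu(u)\ge u^2$. Also $F\le\beta$ by Cauchy–Schwarz, and $F/\beta\to1$ as $t\to0$. It follows that $\mathcal H$ is finite and
$$
\mathcal H(\alpha)>0\iff\alpha>1/4 ,
$$
whatever the distribution of $A$.

**Theorem 2.** *Fix $\varepsilon,K>0$. With high probability the random landscape satisfies, for all phases,*
$$
\bigl|\Lambda_{\max}/\sqrt{NP}-\mathcal H(\alpha)\bigr|\le\varepsilon,
$$
*and its vacuum energies are dense in the interval $[-K\sqrt{NP},\,(\mathcal H(\alpha)-\varepsilon)\sqrt{NP}]$.*

For $\alpha>1/4$ and small $\varepsilon$, this interval has zero in its interior. Together with Corollary 1, the theorem shows that positive vacua appear sharply at $P\sim N^2/4$.

To prove it, we centre and rescale the fitting problem. Write
$$
X_a=\frac{q_aq_a^T-I}{\sqrt N},\qquad \langle X,R\rangle=\operatorname{tr}(XR),\qquad |R|=\sqrt{2/N}\,\|R\|_F .
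$$
For symmetric $R$, the variable $\langle X_a,R\rangle$ has mean zero and variance $|R|^2$. Define
$$
\mathcal D=\{R\succeq0:\operatorname{tr}R=N\},\qquad L(R,b)=\frac1P\sum_aA_a\,\bigl|\langle X_a,R\rangle+b\bigr|,
$$
and put $\kappa=\mathcal H(\alpha)/\sqrt\alpha$. The main estimate is the following.

**Proposition 1.** *For each $\varepsilon>0$, with high probability:*

*(i) some $R\in\mathcal D$ with $R\preceq5I$ has $L(R,0)\le\kappa+\varepsilon$;*

*(ii) every $R\in\mathcal D$ and $|b|\le1$ have $L(R,b)\ge\kappa-\varepsilon$.*

We prove this in Appendix C. It is connected to the potential by the identity
$$
M[c]\equiv\zeta[c]+V[c]\,I=-\sqrt N\sum_ac_aX_a. \tag{4.2}
$$
Since (4.2) involves the Hessian as well as the energy, it yields more than Theorem 2. We prove the stronger statement next.

## 5 Eigenvalues and the Band of Vacua

Let $\bar\lambda$ denote the mean of the $\lfloor N/5\rfloor$ smallest eigenvalues of $\zeta$.

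**Theorem 3.** *Fix $\varepsilon,K>0$. With high probability the random landscape has the following properties, for all phases.*

*(a) At every point of field space, $V+\bar\lambda\le(\mathcal H+\varepsilon)\sqrt{NP}$.*

*(b) Every $\Lambda\in[-K\sqrt{NP},(\mathcal H-\varepsilon)\sqrt{NP}]$ is a limit of energies of vacua at which*
$$
\lambda_{\min}(\zeta)\ge(\mathcal H-\varepsilon)\sqrt{NP}-\Lambda .
$$

Theorem 2 follows at once, because $\bar\lambda>0$ at a vacuum.

*Proof.* We use Proposition 1 with a tolerance $\eta$, to be chosen much smaller than $\varepsilon$. The constants $C$ below do not depend on $\eta$. Note that $\kappa P/\sqrt N=(\mathcal H+o(1))\sqrt{NP}$.

(a) Take $R$ from Proposition 1(i). By (4.2), every $c\in\mathcal B$ satisfies
$$
V[c]+\frac1N\operatorname{tr}(R\zeta[c])=\frac1N\langle M[c],R\rangle\le\frac{P}{\sqrt N}(\kappa+\eta). \tag{5.1}
$$
The second term on the left is a weighted average of the eigenvalues of $\zeta$, with weights at most $5/N$. It is therefore at least $\bar\lambda$.

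(b) *Step 1: an optimal point of the box.* We have
$$
PL(R,b)=\max_{c\in\mathcal B}\sum_a(-c_a)\bigl(\langle X_a,R\rangle+b\bigr).
$$
Proposition 1(ii) and the minimax theorem therefore give $c^*\in\mathcal B$ with
$$
\sqrt N\,\lambda_{\min}(M[c^*])-|V[c^*]|\ge P(\kappa-\eta).
$$
By (5.1), the first term is at most $P(\kappa+\eta)$. Hence
$$
|V[c^*]|\le2\eta P,\qquad \lambda_{\min}(M[c^*])\ge(\mathcal H-C\eta)\sqrt{NP}.
$$

*Step 2: adjusting the energy.* We reserve the set $J$ of the first $\lceil N^{5/4}\rceil$ indices, and write $B=\sum_{a\in J}A_a$ and $\mathbf A=(A_1,\dots,A_P)$. With high probability $\max_aA_a\le N^{1/10}$, and $B$ is of order $N^{5/4}$. In particular $B\ge3\Sigma$. Estimate (A.2) gives
$$
\Bigl\|\sum_{a\in J}A_aq_aq_a^T\Bigr\|_{\rm op}\le CN^{5/4},\qquad \|M[\mathbf A]\|_{\rm op}\le C\sqrt{NP}. \tag{5.2}
$$

Consider the points $(1-|t|)c^*+t\mathbf A\in\mathcal B$ with $|t|\le4\eta/\mathbb EA$. As $t$ varies, the sum of their coordinates outside $J$ covers $[-\eta P,\eta P]$. Since $\Lambda+B=O(N^{3/2})$, we may choose $t$ so that this sum equals $\Lambda+B$. Set the coordinates in $J$ to zero and call the result $c$. By (5.2),
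$$
V[c]=\Lambda+B,\qquad \zeta[c]\succeq\bigl((\mathcal H-C\eta)\sqrt{NP}-\Lambda\bigr)I. \tag{5.3}
$$

*Step 3: making the point stationary.* Apply Lemma 2 to the terms outside $J$. They now have zero total gradient, a Hessian satisfying the bound in (5.3), and total energy in $[\Lambda+B-2\Sigma,\Lambda+B]$.

Apply Lemma 2 separately to the terms in $J$, starting from the zero vector, and call the resulting sines $s_a$. For $x\in[0,1]$, give these terms sines $xs_a$ and cosines $-\sqrt{A_a^2-x^2s_a^2}$. Their total gradient vanishes and their Hessian is positive semidefinite. Their energy varies continuously from $-B$ at $x=0$ to at least $-\Sigma$ at $x=1$. Since $B\ge3\Sigma$, some $x$ makes the total energy exactly $\Lambda$.

Choose $\eta$ so that $C\eta\le\varepsilon/2$. The Hessian is then positive definite and exceeds the required bound by a positive margin. Lemma 1 completes the proof. ∎

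To leading order, vacua with energy $\Lambda$ and all Hessian eigenvalues above $m^2>0$ therefore exist when $\Lambda+m^2<\Lambda_{\max}$, and do not exist when $\Lambda+m^2>\Lambda_{\max}$. Near the top of the band, the mean of the lightest fifth of the spectrum must be small compared with $\sqrt{NP}$. Low, Hotchkiss and Easther found that raising the energy of a typical minimum flattens its lightest directions. At the top of a finite-$P$ landscape this flattening holds for every minimum.

## 6 Gaussian Landscapes: The Fraction of Positive Minima

To compare with the count in [3], we fix the charges and consider
$$
V(\phi)=\sum_{a=1}^P\bigl(g_a\cos q_a\cdot\phi+g_a'\sin q_a\cdot\phi\bigr),
$$
where $g_a,g_a'$ are independent standard normal variables. This is a stationary Gaussian function with a discrete power spectrum. At the origin, its value and Hessian are $V[g]$ and $\zeta[g]$, and its gradient is independent of both.

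As in [3], we divide the expected density of positive vacua by the expected density of all vacua. The Kac–Rice formula gives this fraction as
$$
f_q=\frac{\mathbb E_g\bigl[\det\zeta\ \mathbf 1\{\zeta\succ0,\ V>0\}\bigr]}{\mathbb E_g\bigl[\det\zeta\ \mathbf 1\{\zeta\succ0\}\bigr]}. \tag{6.1}
$$
Let $f_\infty$ be the same ratio for the isotropic Gaussian function with covariance $e^{-|\phi-\phi'|^2/2}$. This is the quantity $P(\Lambda>0)$ of [3] for a Gaussian power spectrum.

**Theorem 4.** *Let the charges be independent standard Gaussian vectors, and fix $\varepsilon>0$. The following statements hold with high probability over the charges.*

*(a) If $P/N^2\to\alpha<1/4$, then $f_q=0$.*

*(b) If $P/N^2\to\alpha\in(1/4,\infty)$, there is a finite constant $C_\alpha$ such that*
$$
\frac\alpha2\log\frac{4\alpha}{4\alpha-1}-\varepsilon\ \le\ -\frac{\log f_q}{N^2}\ \le\ C_\alpha .
$$

*(c) There is an absolute constant $C$ such that, if $P\ge CN^2$,*
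$$
|\log f_q-\log f_\infty|\le CN^3/\sqrt P .
$$

*Proof.* Part (a) follows from Corollary 1.

(b) With high probability all $\|q_a\|^2\le2N$, so $|\det\zeta[g]|\le(2N\sqrt P\,\|g\|)^N$. The length and direction of $g$ are independent. Hence, for any cone $\mathcal C\subset\mathbb R^P$,
$$
\mathbb E_g\bigl[|\det\zeta|\,\mathbf 1_{\mathcal C}\bigr]\le e^{CN\log N}\Pr\nolimits_g(\mathcal C). \tag{6.2}
$$

By (A.2) and Fubini's theorem, there is a constant $C_1$ such that, with high probability, the set
$$
\Omega=\{g:\ |V[g]|\le C_1\sqrt{NP},\ \|\zeta[g]\|_{\rm op}\le C_1\sqrt{NP}\}
$$
has Gaussian measure at least $1/2$. Since $\Omega=-\Omega$, every vector $v$ satisfies
$$
\Pr\nolimits_g(v+\Omega)=e^{-\|v\|^2/2}\,\mathbb E_g[\mathbf 1_\Omega\cosh(v\cdot g)]\ge\tfrac12e^{-\|v\|^2/2}. \tag{6.3}
$$

First take every coordinate of $v$ equal to $-2(C_1+1)\sqrt{N/P}$. With high probability $\sum_aq_aq_a^T\succeq(P/2)I$, so $\zeta\succeq I$ on $v+\Omega$. Equations (6.2) and (6.3) then place the denominator of (6.1) between $e^{-CN}$ and $e^{CN\log N}$.

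Next apply Theorem 3(b) with $A\equiv1$, energy $\frac12\mathcal H\sqrt{NP}$ and tolerance $\rho=\mathcal H/4>0$. It supplies $c\in[-1,1]^P$ with $V[c]\ge\rho\sqrt{NP}$ and $\zeta[c]\succeq\rho\sqrt{NP}\,I$. For $v=(C_1+1)c/\rho$, we have $V>0$ and $\zeta\succeq I$ on $v+\Omega$. By (6.3) the numerator is at least $e^{-CP}$, which proves the right-hand inequality.

For the left-hand inequality, (4.2) shows that the event in the numerator lies in the convex cone
$$
\mathcal C=\Bigl\{g:\sum_ag_aX_a\preceq0\Bigr\}.
$$
Let $\mathcal C_1$ be its intersection with the unit ball. Its share of the volume of the ball is $\Pr_g(\mathcal C)$. Urysohn's inequality therefore gives, for a standard Gaussian vector $y$,
$$
\Pr\nolimits_g(\mathcal C)^{1/P}\le\frac{\mathbb E_y\max_{g\in\mathcal C_1}y\cdot g}{\mathbb E_y\|y\|}. \tag{6.4}
$$
If $g\in\mathcal C_1$ and $R\succeq0$, then $y\cdot g\le\sum_ag_a(y_a-\langle X_a,R\rangle)$. Putting $r=(4\alpha-1)^{-1/2}$, we obtain
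$$
\max_{g\in\mathcal C_1}y\cdot g\le d(y)\equiv\min_{0\preceq R\preceq3rI}\Bigl(\sum_a(\langle X_a,R\rangle-y_a)^2\Bigr)^{1/2}.
$$

By Lemma 3 in Appendix B, replacing the $X_a$ by GOE matrices $G_a$ changes $d(y)$ by $o(N)$ in probability. After this replacement, the minimax theorem expresses it as
$$
\max_{\|c\|\le1}\ \min_{0\preceq R\preceq3rI}\ \sum_ac_a(\langle G_a,R\rangle-y_a).
$$
Apply Gordon's inequality (A.6), and choose $R=r(-G)_+$ in the auxiliary problem, where the subscript denotes the positive part of a matrix. With high probability this choice is allowed, and $|R|\to r$ and $\langle G,R\rangle/N\to-r/2$. Thus, in probability,
$$
d(y)\le\sqrt{P(1+r^2)}-\frac{rN}2+o(N)=\sqrt P\left(\sqrt{1-\frac1{4\alpha}}+o(1)\right).
$$
Since $d(y)\le\|y\|$, uniform integrability gives the same bound for $\mathbb E_yd(y)$, with high probability over the charges. Combining it with (6.4), (6.2) and the bound on the denominator proves the left-hand inequality.

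(c) Let $Y_a=(1,\sqrt{N/2}\,X_a)$, a vector of dimension $n=1+N(N+1)/2$. The pair $(V,\zeta)/\sqrt P$ is a fixed linear image of $P^{-1/2}\sum_ag_aY_a$. Replacing this last vector by a standard Gaussian vector gives the isotropic model.

By (A.3), its covariance lies between $(1-\eta)I$ and $(1+\eta)I$, where $\eta$ is an absolute constant times $N/\sqrt P$. The hypothesis on $P$ ensures $\eta\le1/2$. Its density $p$ therefore obeys
$$
\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{n/2}p_{1-\eta}\ \le\ p\ \le\ \Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{n/2}p_{1+\eta},
$$
where $p_x$ is the centred Gaussian density with covariance $xI$. Both integrands in (6.1) are nonnegative and positively homogeneous of degree $N$. Each expectation thus differs from its isotropic value by a factor $e^{O(\eta n)}$. ∎

We can compare these bounds with the isotropic exponent. In that model $(V,\zeta)=(z,\sqrt NG-zI)$, with $z$ standard normal and $G$ an independent GOE matrix. As above, the denominator is $e^{O(N\log N)}$ and the numerator is at most $e^{O(N\log N)}\Pr(G\succ0)$.

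For a matching lower bound, restrict to $0<z<1$ and shift the event $\{G\succ0,\ \|G\|_F\le2\sqrt N\}$ by $2I/\sqrt N$. This makes $\zeta\succeq I$ and costs a factor $e^{-O(N^{3/2})}$. The known asymptotic $\Pr(G\succ0)=3^{-N^2/4+o(N^2)}$ [16, 17] then gives
$$
f_\infty=3^{-N^2/4+o(N^2)}.
$$
At $N=100$ the leading term is $10^{-1193}$, close to the value found in [3]. Theorem 4(c) recovers this exponent when $P/N^2\to\infty$. Theorem 4(b) shows that the true exponent is strictly larger for $1/4<\alpha\le0.29$, and diverges at the threshold.

## 7 Discussion and Implications for the Swampland and the Multiverse

The random cosine landscape displays both of the behaviours described in the Introduction, on opposite sides of a sharp transition. If canonically normalised fields enter as $\phi/\Delta$, Corollary 1 reads $\lambda_{\min}(\zeta)\le-V/\Delta^2$. This is the Hessian condition of the refined de Sitter conjecture [2], with constant $M_{\rm Pl}^2/\Delta^2$. For $\alpha<1/4$ it holds throughout an infinite field space, so enlarging the field space cannot produce a positive vacuum. For $\alpha>1/4$ the same model has vacua with arbitrarily small positive $\Lambda$.

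The condition $P\gg N$ is therefore not enough to justify an isotropic Gaussian count of positive minima. The obstruction is present even when the potential is exactly Gaussian, as in Section 6. It arises because too few modes leave an exact linear relation between the potential and its Hessian.

The height also settles the effect of a constant offset, which was set aside in [3]. The potential $V_0+V$ has positive vacua precisely when $V_0>-\Lambda_{\max}$. The results on energies hold equally for centred Gaussian charges with any nondegenerate covariance, since a linear change of fields removes it.

Our existence results use incommensurate charges and an unbounded field space. In a region of the ensemble of Section 6 expected to hold only $e^{o(N^2)}$ vacua, Theorem 4(b) and Markov's inequality show that positive vacua remain unlikely above the threshold. For periodic axions with integer charges, the upper bound of Theorem 1 still holds, but we do not claim the lower bound for all phases. We have not determined the exact exponent of $f_q$ at finite $\alpha$, the sign of $\Lambda_{\max}$ at $\alpha=1/4$, or the tunnelling lifetimes of the vacua.

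## Appendix A: Standard Estimates

A GOE matrix $G$ is a centred Gaussian symmetric matrix with $\operatorname{Var}\langle G,R\rangle=|R|^2$. Its spectral distribution converges to the semicircle law on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$. We write $G,G_1,\dots,G_P$ for independent copies. We also use Gaussian hypercontractivity: for each fixed $p\ge1$, the $L^p$ and $L^2$ norms of a quadratic polynomial in Gaussian variables are comparable, with constants independent of dimension.

**Weighted sums.** For independent standard normals $z_i$ and fixed weights $w_i$, Bernstein's inequality states that
$$
\Pr\Bigl(\Bigl|\sum_iw_i(z_i^2-1)\Bigr|>2\|w\|_2\sqrt x+2\|w\|_\infty x\Bigr)\le2e^{-x}. \tag{A.1}
$$
A union bound over a $1/4$-net of the unit sphere, of size at most $9^N$, gives for $t\ge1$
$$
\Pr\Bigl(\Bigl\|\sum_aw_aX_a\Bigr\|_{\rm op}>Ct\bigl(\|w\|_2+\sqrt N\|w\|_\infty\bigr)\Bigr)\le e^{-tN}. \tag{A.2}
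$$
When $P/N^2\to\alpha$ and the weights are $A_a$, $g_a$, or $A_a$ with independent random signs, this norm is $O(\sqrt P)$, both in expectation and with high probability.

**Sample covariance.** Tikhomirov [18, Corollary 2] considers $P\ge2n$ independent copies $Y_a$ of a centred isotropic vector in $\mathbb R^n$ whose one-dimensional marginals have uniformly bounded eighth moments. With probability at least $1-1/n$, their sample covariance is within $C(\max_a\|Y_a\|^2/P+\sqrt{n/P})$ of the identity in operator norm.

This applies to $Y_a=(1,\sqrt{N/2}\,X_a)$ after multiplication by independent random signs, which do not affect the sample covariance. Since $\max_a\|Y_a\|^2\le C(N+\log P)^2$ with high probability, we obtain
$$
\Bigl\|\frac1P\sum_aY_aY_a^T-I\Bigr\|_{\rm op}\le\frac{CN}{\sqrt P}\qquad(P\ge2n). \tag{A.3}
$$
For any fixed $\alpha>0$, adding extra samples if necessary shows that, with high probability,
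$$
\frac1P\sum_a(\langle X_a,R\rangle+b)^2\le C(|R|^2+b^2)\quad\text{for all }R,b. \tag{A.4}
$$
The same argument applies with $G_a$ in place of $X_a$.

**Gordon's inequality.** Let $R$ and $c$ range over compact sets, let $\varphi$ be continuous, and let $h\in\mathbb R^P$ be a standard Gaussian vector independent of $G$. Put
$$
\Psi=\sum_ac_a\langle G_a,R\rangle+\varphi(c),\qquad \psi=\|c\|\langle G,R\rangle+|R|\,h\cdot c+\varphi(c).
$$
In the form given in [19], Gordon's theorem states that for every real $x$,
$$
\Pr\bigl(\min_R\max_c\Psi<x\bigr)\le2\Pr\bigl(\min_R\max_c\psi\le x\bigr). \tag{A.5}
$$
Applying it to $-\Psi$, with the roles of $R$ and $c$ exchanged, gives
$$
\Pr\bigl(\max_c\min_R\Psi>x\bigr)\le2\Pr\bigl(\max_c\min_R\psi\ge x\bigr). \tag{A.6}
$$
We use these inequalities conditionally on the amplitudes, or on $y$.

## Appendix B: Proof of the Gaussian Replacement

Let the losses be either $\ell_a(x)=A_a|x|$ or $\ell_a(x)=(x-y_a)^2$, where the $y_a$ are standard normals independent of each other and of everything else.

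**Lemma 3.** *Let $P/N^2\to\alpha\in(0,\infty)$ and fix $K$. For each $N$, let $\mathcal T$ be a deterministic nonempty compact set of pairs $(R,b)$ with $|R|\le K$, $\|R\|_{\rm op}\le N^{1/4}$ and $|b|\le1$. Then, in probability,*
$$
\min_{\mathcal T}\frac1P\sum_a\ell_a(\langle X_a,R\rangle+b)-\min_{\mathcal T}\frac1P\sum_a\ell_a(\langle G_a,R\rangle+b)\longrightarrow0 .
$$

*Proof.* By (A.4) and Cauchy–Schwarz, both objectives are with high probability $C$-Lipschitz on $\mathcal T$ in the norm $|R|+|b|$. Choose an $\eta$-net of $\mathcal T$ with at most $(C/\eta)^n$ points, where $n=1+N(N+1)/2$. For fixed $\tau>0$ let
$$
Z=\sum_{(R,b)\in\text{net}}\exp\Bigl(-\tau\sum_a\ell_a(\langle X_a,R\rangle+b)\Bigr).
$$
With high probability, $-(\tau P)^{-1}\log Z$ is within $C\eta+C\tau^{-1}\log(C/\eta)$ of the minimum, and likewise for the GOE version $Z'$. We may take $\eta$ small and then $\tau$ large. It thus suffices to prove that $\log Z-\log Z'=o(P)$ in probability for fixed $\eta$ and $\tau$.

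Replace the $X_a$ by $G_a$ one at a time. At any stage, let $Z_a$ be the partition function with term $a$ omitted. Restoring this term multiplies $Z_a$ by
$$
W=\sum_{(R,b)}\pi(R,b)\,e^{-\tau\ell_a(\langle X_a,R\rangle+b)}\in(0,1],
$$
or by its GOE version $W'$. Here $\pi$ is a probability vector on the net, independent of term $a$. Jensen's inequality gives
$$
0\le-\log W\le\tau\sum\pi(R,b)\,\ell_a(\langle X_a,R\rangle+b).
$$
Thus $\log W$ and $\log W'$ are bounded in $L^2$, uniformly in $\pi$. By the Efron–Stein inequality, $\log Z$ and $\log Z'$ have variance $O(P)$. It remains to show that $\mathbb E\log W-\mathbb E\log W'\to0$ uniformly in $\pi$.

Fix $k$, and take any sequence of $k$-tuples $(R_j,b_j)$ from $\mathcal T$. A fixed linear combination of the $\langle X_a,R_j\rangle$ has the form $N^{-1/2}\sum_ir_i(z_i^2-1)$, with bounded variance and $\max_i|r_i|=O(N^{1/4})$. Lyapunov's central limit theorem applies. Along any subsequence on which the covariances and the $b_j$ converge, the vectors $(\langle X_a,R_j\rangle+b_j)_j$ and $(\langle G_a,R_j\rangle+b_j)_j$ therefore have the same limiting law.

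Expanding the $k$th power now gives $\mathbb EW^k-\mathbb EW'^k\to0$, uniformly in $\pi$. Since $W,W'\in[0,1]$, they have the same subsequential limiting laws along any sequence of choices of $\pi$. The $L^2$ bound makes their logarithms uniformly integrable, and the claim follows. ∎

## Appendix C: Proof of Proposition 1

### C.1 The upper bound

Let $\mathcal D_5=\{R\in\mathcal D:R\preceq5I\}$. By Lemma 3 we may replace $X_a$ by $G_a$. The minimax theorem then gives
$$
\min_{R\in\mathcal D_5}\sum_aA_a|\langle G_a,R\rangle|=\max_{c\in\mathcal B}\min_{R\in\mathcal D_5}\sum_ac_a\langle G_a,R\rangle .
$$
By (A.6), it is enough to show that $\max_c\min_R\psi\le P(\kappa+o(1))$ in probability, with $\varphi=0$.

For $0\le u\le\sqrt{2\alpha}$ consider
$$
R_u=\frac{N\,(uI-G)_+}{\operatorname{tr}(uI-G)_+}.
$$
Uniformly in $u$, in probability,
$$
\frac{\langle G,R_u\rangle}N\to u-\frac{\mu(u)}{\mu_1(u)},\qquad |R_u|\to\frac{\sqrt{2\mu(u)}}{\mu_1(u)},\qquad \|R_u\|_{\rm op}\to\frac{u+2}{\mu_1(u)}.
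$$
The integral defining $\mu_1$ is convex in $u$, vanishes at $u=-2$, and equals $4/(3\pi)$ at $u=0$. The last limit is therefore at most $3\pi/2<5$, so all the $R_u$ lie in $\mathcal D_5$ with high probability.

Substituting them in $\psi$ gives, uniformly in $c\in\mathcal B$,
$$
\frac1P\min_R\psi\le\frac1{\sqrt\alpha}\,\chi\Bigl(\frac{\|c\|}{\sqrt P},\frac{h\cdot c}P\Bigr)+o(1),
$$
where
$$
\chi(\beta,F)=\min_{0\le u\le\sqrt{2\alpha}}\Bigl[\beta u+\frac{\sqrt{\mu(u)}}{\mu_1(u)}\Bigl(\sqrt{2\alpha}\,F-\beta\sqrt{\mu(u)}\Bigr)\Bigr].
$$
This function is continuous, and is increasing in $F$.

Let $c(t)$ be the vector whose coordinates are $th_a$ clipped to $[-A_a,A_a]$. It maximises $h\cdot c-\|c\|^2/(2t)$ over $\mathcal B$, and so maximises $h\cdot c$ among points of $\mathcal B$ with the same norm. Every possible norm occurs for some $t\in[0,\infty]$. We need therefore consider only the vectors $c(t)$.

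By the law of large numbers, $\|c(t)\|/\sqrt P\to\beta(t)$ and $h\cdot c(t)/P\to F(t)$. The convergence is uniform on $[0,\infty]$, because the functions are monotone in $t$ and their limits are continuous.

Finally, fix $0<t<\infty$. If $2\alpha F(t)^2\ge\beta(t)^2/2$, some $u\in[0,\sqrt{2\alpha}]$ gives equality in the constraint of (4.1), and then $\chi\le u\beta(t)\le\mathcal H$. Otherwise the choice $u=0$ gives $\chi\le0$. The endpoints $t=0,\infty$ follow by continuity. This proves (i).

### C.2 The lower bound without large eigenvalues

Part (ii) is trivial if $\mathcal H=0$, so assume $\mathcal H>0$. Fix $K\ge2$, and let $\mathcal T$ consist of the pairs $(R,b)$ with
$$
R\succeq0,\quad N-N^{4/5}\le\operatorname{tr}R\le N,\quad |R|\le K,\quad \|R\|_{\rm op}\le N^{1/4},\quad |b|\le1 .
$$
We claim that, with high probability,
$$
\min_{\mathcal T}L\ge\kappa-\varepsilon/3. \tag{C.1}
$$

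By Lemma 3 we may again replace $X_a$ by $G_a$. For $|b|\le1$,
$$
\sum_aA_a|\langle G_a,R\rangle+b|\ge\max_{c\in\mathcal B}\Bigl[\sum_ac_a\langle G_a,R\rangle-\Bigl|\sum_ac_a\Bigr|\Bigr].
$$
Apply (A.5) with $\varphi(c)=-|\sum_ac_a|$. Take an admissible pair $(u,t)$ in (4.1), and choose $c=c(t)$ in the auxiliary problem. By symmetry of the clipped variables, $\sum_ac_a(t)=o(P)$. For $R\succeq0$ we have
$$
\langle G,R\rangle\ge u\operatorname{tr}R-\|(uI-G)_+\|_F\|R\|_F .
$$
Hence, uniformly on $\mathcal T$,
$$
\frac\psi P\ge\frac{u\beta(t)}{\sqrt\alpha}+|R|\Bigl(F(t)-\beta(t)\sqrt{\frac{\mu(u)}{2\alpha}}\Bigr)-o(1).
$$
The bracket is nonnegative by admissibility. Taking $u\beta(t)$ close to $\mathcal H$ proves (C.1).

### C.3 Removing the restrictions on $R$

We first exclude matrices with large $|R|$. Symmetrisation with independent signs $\sigma_a$, the contraction inequality and (A.2) give
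$$
\mathbb E\sup_{R\in\mathcal D}|L(R,0)-\mathbb EL(R,0)|\le\frac{4N}P\,\mathbb E\Bigl\|\sum_a\sigma_aA_aX_a\Bigr\|_{\rm op}\le C .
$$
Hypercontractivity gives $\mathbb EL(R,0)\ge|R|/C$. Moreover $L(R,b)\ge L(R,0)-P^{-1}\sum_aA_a$ for $|b|\le1$. Given $\delta>0$, Markov's inequality therefore lets us choose $K$ such that, with probability at least $1-\delta$, we have $L(R,b)\ge\kappa$ for all $R\in\mathcal D$ with $|R|>K$ and all $|b|\le1$.

Now let $R\in\mathcal D$ have $|R|\le K$. Put $k=\lceil K^2\sqrt N\rceil$ and split $R=R_0+R_1$, where $R_1$ carries the $k$ largest eigenvalues. Let $U$ be the span of the corresponding eigenvectors. Then
$$
\|R_0\|_{\rm op}\le\|R\|_F/\sqrt k\le N^{1/4},\qquad \operatorname{tr}R_1\le\sqrt k\,\|R\|_F=O(N^{3/4}).
$$
Thus $(R_0,b)$ belongs to the compact convex set
$$
\mathcal T_U=\{(R_0,b)\in\mathcal T:\ R_0\text{ vanishes on }U\}.
$$

There is a deterministic family of $e^{O(kN\log N)}$ subspaces such that every $k$-dimensional subspace is carried to one of them by a rotation within $1/N$ of the identity in operator norm. On each, take a Frobenius $1/N$-net of the symmetric matrices supported there with $|R_1|\le K$. This gives $e^{O(N^{3/2}\log N)}$ pairs $(U,R_1)$. Rotating $R$ and rounding $R_1$ changes $L$ by $o(1)$, uniformly, by (A.4). Since $\mathcal T$ is rotation invariant, it suffices to treat pairs in this finite family.

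Fix such a pair. By the minimax theorem there is $c^U\in\mathcal B$ with
$$
\frac1P\sum_ac^U_a\bigl(\langle X_a,R_0\rangle+b\bigr)\ge\min_{\mathcal T_U}L\ge\min_{\mathcal T}L\qquad\text{for all }(R_0,b)\in\mathcal T_U. \tag{C.2}
$$
We take $c^U$ to be the optimiser of least norm for the problem on $\mathcal T_U$. It depends only on the amplitudes and on the components of the charges orthogonal to $U$. The variables $\langle X_a,R_1\rangle$ depend only on the components in $U$, and so are independent of $c^U$ and the amplitudes.

We work on the high-probability event that $\max_aA_a\le N^{1/10}$ and $\sum_aA_a^2\le CP$. Conditionally on $c^U$ and the amplitudes, the sum $\sum_ac_a^U\langle X_a,R_1\rangle$ has the form in (A.1), with $\|w\|_2\le CK\sqrt P$ and $\|w\|_\infty\le KN^{1/10}$. The probability that its absolute value exceeds $\varepsilon P/3$ is at most $2e^{-N^{19/10}/C}$. This survives a union bound over all the pairs.

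With high probability, every pair in the family and every $(R_0,b)\in\mathcal T_U$ therefore satisfy
$$
L(R_0+R_1,b)\ge\frac1P\sum_ac_a^U\bigl(\langle X_a,R_0\rangle+b+\langle X_a,R_1\rangle\bigr)\ge\kappa-\frac{2\varepsilon}3,
$$
by (C.1) and (C.2). Allowing for the rounding error, (ii) holds with probability at least $1-\delta-o(1)$. Since $\delta$ was arbitrary, the proof is complete. ∎

## References

[1] R. Bousso and J. Polchinski, *Quantization of four-form fluxes and dynamical neutralization of the cosmological constant*, arXiv:hep-th/0004134.

[2] H. Ooguri, E. Palti, G. Shiu and C. Vafa, *Distance and de Sitter conjectures on the swampland*, arXiv:1810.05506.

[3] L. F. Low, S. Hotchkiss and R. Easther, *The distribution of vacua in random landscape potentials*, arXiv:2004.04429.

[4] A. Masoumi and A. Vilenkin, *Vacuum statistics and stability in axionic landscapes*, arXiv:1601.01662.

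[5] T. C. Bachlechner, K. Eckerle, O. Janssen and M. Kleban, *Axions of evil*, arXiv:1703.00453.

[6] M. Yamada and A. Vilenkin, *Hessian eigenvalue distribution in a random Gaussian landscape*, arXiv:1712.01282.

[7] J. Saunderson, P. A. Parrilo and A. S. Willsky, *Diagonal and low-rank decompositions and fitting ellipsoids to random points*, IEEE Conference on Decision and Control (2013).

[8] A. S. Bandeira and A. Maillard, *Exact threshold for approximate ellipsoid fitting of random points*, arXiv:2310.05787.

[9] T. Misiakiewicz and G. G. Wen, *The sharp SAT/UNSAT phase transition in random ellipsoid fitting*, arXiv:2608.10184.

[10] S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, *Sharp phase transition for ellipsoid fitting*, arXiv:2608.12415.

[11] F. Koehler and Y. Sohn, *Universality and sharp thresholds for ellipsoid fitting*, arXiv:2608.27372.

[12] A. Montanari and B. Saeed, *Universality of empirical risk minimization*, Conference on Learning Theory (2022).

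[13] T. W. Grimm, C. Li and I. Valenzuela, *Asymptotic flux compactifications and the swampland*, arXiv:1910.09549.

[14] *de Sitter no-go's for Riemann-flat manifolds and a link to semidefinite optimisation*, arXiv:2510.18945.

[15] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981) 1.

[16] G. Ben Arous and A. Guionnet, *Large deviations for Wigner's law and Voiculescu's non-commutative entropy*, Probab. Theory Relat. Fields **108** (1997) 517.

[17] D. S. Dean and S. N. Majumdar, *Extreme value statistics of eigenvalues of Gaussian random matrices*, Phys. Rev. E **77** (2008) 041108.

[18] K. Tikhomirov, *Sample covariance matrices of heavy-tailed distributions*, arXiv:1606.03557.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Conference on Learning Theory (2015); based on Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985) 265.
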